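\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\rms}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\kf}[1]{\|#1\|_{(t)}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\soft}{soft}
\def\S{\mathbb{S}^{d-1}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\N{\mathcal{N}}
\def\Q{\mathcal{Q}}
\def\one{\mathbf{1}}

\title{Loss-adaptive kernel density estimation for directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

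\begin{document}
\maketitle

\begin{abstract}
We estimate a density on the sphere $\S$, $d\ge3$, without knowing the loss function. We construct one estimator whose risk is at most a constant times that of the best kernel estimator, plus a parametric term, simultaneously for all $\L_p$ losses, $1\le p\le\infty$, and all rearrangement invariant norms. The competitor may choose any nonnegative kernel and any bandwidth, knowing both the density and the loss. The inequality holds for every density and every sample size, and the constant depends only on $d$. No rule that selects a kernel has this property, and on the circle no estimator has it. The main tool is a deterministic theorem that merges estimators tuned for different losses.
\end{abstract}

\section{Introduction}

A density estimate on the sphere usually serves several purposes. A map of cosmic ray directions is used to compute the probabilities of regions, which calls for the $\L_1$ loss, and to locate sources, which calls for the $\L_\infty$ loss. This point is stressed in \cite{Baldi}. The standard tool is the kernel estimator of \cite{Hall} and \cite{Bai}, whose rates were studied in \cite{Klemela}. Pham Ngoc \cite{Pham} gave a data-driven choice of its bandwidth, built on the comparison to overfitting of \cite{Lacour}, and proved an oracle inequality for one kernel, bounded densities, large samples and the $\L_2$ loss. But the best bandwidth depends on the loss, and a choice that is optimal for one loss can be useless for another. In this article we remove the dependence on the loss, together with the other three restrictions.

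Earlier oracle inequalities for bandwidth selection treat one loss at a time. We refer to \cite{Stone} for $\L_2$, to \cite{Devroye} for $\L_1$ and arbitrary densities, and to \cite{GL} for a fixed $\L_p$ with $p<\infty$, where the density is assumed bounded if $p\ge2$. Comparison to overfitting was recently extended to a fixed $\ell_p$ loss in \cite{LMR}. Estimators that handle several losses at once are known in the minimax sense, that is, for the worst function of a smoothness ball. See \cite{DJKP} and, on the sphere, \cite{Baldi}, both with logarithmic factors. Schmidt-Hieber \cite{SH} removes these factors for H\"older balls in white noise, and asks whether there is a generic way to merge estimators that are optimal for different losses.

Our main result is a guarantee for each individual density. We construct an estimator $\tilde f$ such that
\begin{equation}\label{main}
\big(\E\,\N^2(\tilde f-f)\big)^{1/2}\le C(d)\Big(\inf_{K\ge0}\E\,\N(\hat f_K-f)+\frac{\N(f)}{\sqrt n}\Big)
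\end{equation}
for every $n$, every density $f$ and every rearrangement invariant norm $\N$. The infimum runs over all nonnegative directional kernels, hence over all shapes and all bandwidths. We know of no earlier inequality of this kind, even for the single loss $\L_\infty$ with a constant free of $f$. The proof has three ingredients. The first is a merging theorem, which also supplies a generic method of the type asked for in \cite{SH}. The second is a proof that the difference between the histograms of two half samples is a valid penalty at all scales, with no logarithmic correction and no assumption on $f$. The third is a lower bound for the risk of an arbitrary nonnegative kernel, and this is where $d\ge3$ is needed.

We borrow several ideas. Our pairwise criterion is that of Goldenshluger and Lepski \cite{GL}, and Rademacher thresholds were used in Lepski's method in \cite{GN}. For two functions, the merging theorem reduces to the $K$-divisibility theorem of Brudny\u{\i} and Krugljak \cite{BK}, and we use the discretization of concave functions that is standard in that theory. Our lower bound for the bias is related to the strong converse inequality for spherical means of \cite{BDD}.

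Section \ref{estimation} describes the procedure. Section \ref{rates} contains the oracle inequalities, two impossibility results and an application to unbounded densities. The proofs are in Section \ref{proofs}, and the Appendix collects auxiliary lemmas.

\medskip
\textbf{Notations.} We set $m=d-1$. We denote by $\omega$ the uniform \emph{probability} on $\S$ and by $\delta$ the geodesic distance. Densities and the norms $\|\cdot\|_p$ refer to $\omega$. We write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For a random variable $Y$, $\rms{Y}=(\E Y^2)^{1/2}$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

\section{Estimation procedure}\label{estimation}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ on $\S$, $d\ge3$. Nothing is assumed about $f$.

\subsection{Losses and directional kernels}

Let $g^*$ be the decreasing rearrangement of $|g|$. For $t\in(0,1]$, the Ky Fan norm of $g$ is
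\begin{equation}\label{kyfan}
\kf{g}:=\sup_{\omega(A)=t}\int_A|g|\,d\omega=\int_0^tg^*(s)\,ds=\inf_{g=g_1+g_2}\big(\|g_1\|_1+t\|g_2\|_\infty\big),
\end{equation}
see \cite[Chapter 2]{BS}. As $t$ decreases from $1$ to $0$, $\kf g/t$ increases from $\|g\|_1$ to $\|g\|_\infty$.

\begin{definition}
A symmetric loss is a functional $\N(g)=\sup_{\pi}\int\kf g\,\pi(dt)$, where $\pi$ ranges over some family of positive measures on $(0,1]$.
\end{definition}

Every rearrangement invariant Banach function norm is a supremum of integrals $\int g^*\varphi^*$ \cite[Chapter 2, Section 4]{BS}, so it is a symmetric loss. This covers all $\L_p$, Orlicz, Lorentz and Marcinkiewicz norms.

A function $\rho:(0,1]\to(0,\infty)$ is \emph{quasi-concave} if $\rho(t)$ is nondecreasing and $\rho(t)/t$ is nonincreasing. Equivalently, $\rho(t)\le(1\vee t/s)\rho(s)$ for all $s,t$. Such functions are continuous. For $g\ne0$, $t\mapsto\kf g$ is one of them.

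A function $K(x,y)$ is \emph{zonal} if it depends only on $x^Ty$. We use the same letter for its integral operator and set $\|K\|_1=\int|K(x,y)|\omega(dy)$. By (\ref{kyfan}), $\kf{Kg}\le\|K\|_1\kf g$. A \emph{kernel} is an integrable zonal function with $\int K(x,y)\omega(dy)=1$, and
\[
\hat f_K(x):=\frac1n\sum_{i=1}^nK(x,X_i).
\]
The bandwidth is thus a part of $K$. For instance, the von Mises kernels are proportional to $\exp(-(1-x^Ty)/h^2)$, $h>0$.

\subsection{Family of preliminary estimators}

Fix once and for all a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $j\ge0$, let $V_j$ be the kernel that multiplies the spherical harmonics of degree $\ell$ by $\eta(2^{-j}\ell)$. It reproduces polynomials of degree at most $2^j$, and its range consists of polynomials of degree less than $2^{j+1}$. Put $v_j=2^{-jm}$. By \cite{NPW}, for every $b>0$,
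\begin{equation}\label{local}
|V_j(x,y)|\le C_b\,v_j^{-1}\big(1+2^j\delta(x,y)\big)^{-b},\qquad\text{and so}\qquad\kappa:=\sup_j\|V_j\|_1<\infty .
\end{equation}
Divide each face of the cube $[-1,1]^d$ into $2^{jm}$ equal cubes and project them radially. This gives nested partitions $\Q_j$ of $\S$ into cells with $cv_j\le\omega(Q)\le Cv_j$ and diameter at most $C2^{-j}$.

Let $\nu=n/2$. Draw a Poisson variable $N$ with mean $\nu$, conditioned on $N\le n$, and independent uniform signs $\varepsilon_i$. For $j\ge 0$ and $Q\in\Q_j$, set
\[
\hat f_j=\frac1\nu\sum_{i\le N}V_j(\cdot,X_i),\quad N_Q=\sum_{i\le N}\one_{X_i\in Q},\quad S_Q=\sum_{i\le N}\varepsilon_i\one_{X_i\in Q},\quad Z_Q=|S_Q|+\one_{N_Q\ge1}.
\]
The \emph{overfitting level} $J$ is the first $j$ such that $N_Q\le1$ for all $Q\in\Q_j$. It is almost surely finite.

\subsection{Bandwidth selection and merging}\label{merge}

For a vector $u$ and $a>0$, let $|u|_a=\inf_{u=u'+u''}(\|u'\|_{\ell_1}+a\|u''\|_{\ell_\infty})$. For an integer $a$ this is the sum of the $a$ largest absolute entries, and it is affine in $a$ between integers. Given $\lambda>0$, define
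\begin{align*}
T_j(t)&:=\nu^{-1}\Big(\big|(Z_Q)_{Q\in\Q_j}\big|_{t/v_j}+1\wedge\frac t{v_j}\Big), &&j\ge0,\\
\crit_j(t)&:=\max_{j\le k\le J}\Big(\kf{\hat f_k-\hat f_j}-\lambda T_k(t)\Big)_++\lambda T_j(t), &&j\le J,\\
\rho_j(t)&:=\sup_{0<s\le1}(1\wedge t/s)\crit_j(s), &&j\le J.
\end{align*}
Each $\rho_j$ is quasi-concave and $\rho_j(t)/t$ is bounded. With $g_j=\hat f_j$, we have
\begin{equation}\label{compatible}
\kf{g_j-g_k}\le\rho_j(t)+\rho_k(t)\qquad\text{for all }j,k,t.
\end{equation}
Minimizing $\rho_j(t)$ in $j$ selects one level for each $t$. We merge these choices as follows, with $\rho=\min_j\rho_j$.

\begin{enumerate}
\item Start from $t_0=1$. Given $t_i$, let $j_i$ minimize $\rho_j(t_i)$, and set $\alpha_i=\rho(t_i)$, $\beta_i=\rho(t_i)/t_i$.
\item Let $t_{i+1}$ be the largest $t\in(0,t_i)$ with $\rho(t)\le\alpha_i/2$ and $\rho(t)/t\ge2\beta_i$, and repeat.
\item When there is no such $t$, stop. Set $i^*=i+1$, $t_{i^*}=\alpha_{i^*}=0$ and $\beta_{i^*}=2\beta_i$, and let $j_{i^*}$ minimize $\lim_{t\to0}\rho_j(t)/t$.
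\end{enumerate}
Ties go to the smallest index. The loop ends because $\rho(t)/t$ is bounded. With $\soft(x,b)=\mathrm{sign}(x)(|x|-b)_+$, the output is
\begin{equation}\label{output}
\tilde g:=g_{j_0}+\sum_{i<i^*}\soft\big(g_{j_{i+1}}-g_{j_i},\,2\beta_{i+1}\big).
\end{equation}

\textbf{The estimator $\tilde f$ is the output (\ref{output}) for $g_j=\hat f_j$, $j\le J$.} It starts from the estimator selected for $\L_1$ and moves towards the one selected for $\L_\infty$. At each step, it moves only at the points where two consecutive choices differ markedly.

\begin{remark}
By convexity, all the risk bounds below remain true if $\tilde f$ is averaged over $N$ and the signs. By Lemma \ref{bonafide}, it can also be turned into a probability density at the cost of a factor $2$.
\end{remark}

\section{Oracle inequalities and rates of convergence}\label{rates}

\subsection{Oracle inequalities}

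We first state what the merging step achieves. The result is deterministic and holds on any nonatomic probability space.

\begin{theorem}\label{thmerge}
Let $(g_j)$ be a finite family of integrable functions. Let $\rho_j$ be quasi-concave functions with $\rho_j(t)/t$ bounded, and assume (\ref{compatible}). Then the function (\ref{output}) satisfies
\[
\kf{\tilde g-g_j}\le19\,\rho_j(t)\qquad\text{for all $j$ and $t$.}
\]
\end{theorem}

As a consequence, in any statistical model, estimators tuned separately for the Ky Fan norms can be merged without knowing their risks.

\begin{corollary}\label{blackbox}
From finitely many bounded functions $g_j$ and any map $t\mapsto j(t)$, one can construct $\tilde g$ with the following property. For every integrable $f$ and every quasi-concave $R$ such that $\kf{g_{j(t)}-f}\le R(t)$ for all $t$, one has $\kf{\tilde g-f}\le39R(t)$ for all $t$.
\end{corollary}

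The next result is a bias-variance inequality, uniform in $t$. Let $\sigma_j(t)$ be the expectation of $T_j(t)$ when $N$ is an unconditioned Poisson variable with mean $\nu$, and put
\[
R_j(t):=\kf{f-V_jf}+\sigma_j(t).
\]

\begin{theorem}\label{thoracle}
There is $\lambda_0$, depending only on $d$, such that for $\lambda\ge\lambda_0$, every $n\ge1$, every density $f$ and every $j\ge0$,
\[
\E\sup_{0<t\le1}\bigg(\frac{\kf{\tilde f-f}}{R_j(t)}\bigg)^2\le C(d,\lambda).
\]
\end{theorem}

From now on we take $\lambda=\lambda_0$, so that the procedure depends only on $d$. We come to the main result.

\begin{theorem}\label{thmain}
Let $d\ge3$. Inequality (\ref{main}) holds for every $n\ge1$, every density $f$ and every symmetric loss $\N$.
\end{theorem}

Some remainder is unavoidable, since the infimum in (\ref{main}) vanishes when $f$ is uniform. We have not optimized or numerically calibrated $\lambda_0$ and $C(d)$. For the $\L_2$ loss and one given kernel, the leading constant $1+\varepsilon$ of \cite{Pham} is of course better.

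\begin{remark}\label{signed}
Kernels of higher order must take negative values. They are covered too, with a constant that depends on their profile. Let $K_h(x,y)$ be proportional to $k((1-x^Ty)/h^2)$, where $u^{(d-3)/2}k(u)$ is integrable on $(0,\infty)$ with nonzero integral. Then the same $\tilde f$ satisfies (\ref{main}) with the infimum taken over $\{K_h:h\le h_0(d,k)\}$ and with a constant $C(d,k)$. This is proved after Theorem \ref{thmain}.
\end{remark}

The next theorem shows that merging cannot be replaced by selection, and that the condition $d\ge3$ cannot be dropped.

\begin{theorem}\label{thneg}
There is no constant, independent of $n$ and $f$, for which either of the following is true.
\begin{enumerate}
\item[(i)] $d\ge3$, and for some data-driven nonnegative kernel $\hat K$, the estimator $\hat f_{\hat K}$ satisfies (\ref{main}) for both $\L_1$ and $\L_\infty$.
\item[(ii)] $d=2$, and some estimator satisfies (\ref{main}) for $\L_2$.
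\end{enumerate}
\end{theorem}

\subsection{Rates of convergence for unbounded densities}

Since the constants above do not involve $\|f\|_\infty$, they apply to classes of densities with singularities. Let $1\le r<\infty$, $0<s<m/r$ and $L>0$. Let $\mathbf B(s,r,L)$ be the Besov ball of all densities such that $\|f-V_jf\|_r\le L2^{-js}$ for all $j\ge0$. Define $q>1$ by $1/q=1/r-s/m$.

\begin{theorem}\label{thrates}
Let $1\le p<q$, $\alpha=s/(2s+m)$ and $\zeta=(q/p-1)/(q-1)$. If $\alpha\ne\zeta$, then
\[
\sup_{f\in\mathbf B(s,r,L)}\big(\E\|\tilde f-f\|_p^2\big)^{1/2}\le C(d,s,r,p,L)\,n^{-(\alpha\wedge\zeta)},
\]
and no estimator has a faster rate. If $\alpha=\zeta$, the upper bound holds with an extra factor $\log n$.
\end{theorem}

In the Euclidean setting, the second regime was found in \cite{Birge} for $p=2$. Unbounded classes were studied for general $p$ in \cite{LW}, with a rule that depends on $p$ and with logarithmic factors. Here a single estimator is rate optimal in both regimes.

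\section{Proofs}\label{proofs}

\textbf{Proof of Theorem \ref{thmerge}.}
Put $M_i(t)=\alpha_i\vee\beta_it$. We claim that
\begin{equation}\label{cover}
\rho_{j_i}\le M_i\quad(0\le i\le i^*),\qquad\min_iM_i\le2\rho .
\end{equation}
For $i<i^*$, the first inequality is quasi-concavity. Since $\rho(t)\to0$ as $t\to0$, the stopping rule gives $\lim_{t\to0}\rho(t)/t\le\beta_{i^*}$, which settles $i=i^*$. Now let $t\in(t_{i+1},t_i]$. If $\rho(t)>\alpha_i/2$, then $M_i(t)=\alpha_i\le2\rho(t)$. Otherwise $\rho(s)/s<2\beta_i$ on $(t_{i+1},t]$. Hence $\beta_{i+1}=2\beta_i$, by continuity or by the definition of $\beta_{i^*}$, and $M_{i+1}(t)=2\beta_it\le2\rho(t)$. This proves (\ref{cover}).

Let $\Delta_i=g_{j_{i+1}}-g_{j_i}$, $e_i=\soft(\Delta_i,2\beta_{i+1})$ and $r_i=\alpha_i/\beta_{i+1}\le t_i/2$. We have $M_i(r_i)=M_{i+1}(r_i)=\alpha_i$, so (\ref{compatible}) gives
\[
\|\Delta_i\|_{(r_i)}\le2\alpha_i=2\beta_{i+1}r_i .
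\]
The set $\{|\Delta_i|>2\beta_{i+1}\}$ therefore has measure at most $r_i$. It follows that $\|e_i\|_1\le2\alpha_i$, while $\|\Delta_i-e_i\|_\infty\le2\beta_{i+1}$. For every $i\le i^*$,
\[
\tilde g-g_{j_i}=\sum_{l\ge i}e_l-\sum_{l<i}(\Delta_l-e_l).
\]
Since $\alpha_{l+1}\le\alpha_l/2$ and $\beta_{l+1}\ge2\beta_l$, the first sum has $\L_1$ norm at most $4\alpha_i$ and the second has $\L_\infty$ norm at most $4\beta_i$. Thus $\kf{\tilde g-g_{j_i}}\le8M_i(t)$, and $\kf{\tilde g-g_j}\le9M_i(t)+\rho_j(t)$ by (\ref{compatible}). We minimize in $i$ and use (\ref{cover}). \qed

\medskip
\textbf{Proof of Corollary \ref{blackbox}.}
Set $\rho_j(t)=\sup_s(1\wedge t/s)\|g_j-g_{j(s)}\|_{(s)}$. If some $\rho_j$ vanishes, all the $g_{j(s)}$ equal $g_j$ and we take $\tilde g=g_j$. Otherwise Theorem \ref{thmerge} applies, since (\ref{compatible}) follows from the triangle inequality. By quasi-concavity,
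\[
\rho_{j(t)}(t)\le\sup_s(1\wedge t/s)\big(\|g_{j(t)}-f\|_{(s)}+R(s)\big)\le2R(t).
\]
Hence $\kf{\tilde g-f}\le38R(t)+R(t)$. \qed

\bigskip
The proof of Theorem \ref{thoracle} requires two intermediate results. A Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore take $N$ unconditioned. Then $\Pi=\{X_i:i\le N\}$ is a Poisson process with intensity $\nu f\,d\omega$, and different cells of a partition are independent.

We call \emph{signed Poisson with parameter $\mu$} a sum of a Poisson$(\mu)$ number of independent uniform signs. We set
\[
I(\mu,y)=y\log(1+y/\mu),\qquad I(0,y)=\infty,\qquad\psi(\mu)=\mu^2\wedge\sqrt\mu .
\]
The first lemma compares all the norms $|\cdot|_a$ of two random vectors at once. The defect in the comparison is a single scalar $W$, so no union bound over $a$ will be needed.

\begin{lemma}\label{domination}
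Let $\gamma\in(0,1]$. There are $D\ge1$ and $C$, depending only on $\gamma$, with the following property. Let $0\le\mu_Q^\circ\le\mu_Q$ be finite families, and let $\bar\mu>0$ be an upper bound for the $\mu_Q^\circ$. Let $(S_Q)$ be independent signed Poisson variables with parameters $\mu_Q$. Let $(U_Q)$ be independent nonnegative variables such that
\begin{equation}\label{tail}
\P(U_Q>y)\le2e^{-I(\mu_Q^\circ,y)/8},\qquad y>0 .
\end{equation}
The two families may depend on each other. Put $H=1\vee\#\{Q:\mu_Q\ge\gamma\bar\mu\}$. Then there is a random variable $W\ge0$ such that
\[
|(U-D)_+|_a\le C|S|_a+(1\wedge a)W\quad\text{for all }a>0,\qquad\rms W\le CH^{-2}\psi(\bar\mu).
\]
\end{lemma}

\textbf{Proof of Lemma \ref{domination}.}
Let $y$ range over $\{1,2,4,\dots\}$. Set $A_y=\#\{Q:U_Q>Dy\}$, $B_y=\#\{Q:|S_Q|\ge y\}$ and $b_y=\E B_y$. Lemma \ref{tails} gives
\[
\P(|S_Q|\ge y)\ge ce^{-C_1I(\mu_Q,y)}\ge ce^{-C_1I(\mu^\circ_Q,y)}.
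\]
Since $I(\mu,Dy)\ge DI(\mu,y)$, for $D>8C_1$ we get
\[
\E A_y\le C_2\,\theta_yb_y,\qquad\theta_y:=e^{-(D/8-C_1)I(\bar\mu,y)}\le1,
\]
where $C_2\ge1$ is an absolute integer.

Consider the integer $\Delta_y=(A_y-12C_2B_y)_+$. If $\Delta_y>0$, then $B_y\le b_y/2$ or $A_y\ge6C_2b_y$. Both counts are sums of independent Bernoulli variables, so Chernoff's bounds give $\P(\Delta_y>0)\le2e^{-b_y/8}$. Also $\E A_y^4\le C\theta_y(1+b_y)^4$. By the Cauchy--Schwarz inequality,
\[
\rms{\Delta_y}\le\big(\E A_y^4\;\P(\Delta_y>0)\big)^{1/4}\le C\theta_y^{1/4}(1+b_y)^{-2}.
\]
As $I(\gamma\bar\mu,y)\le I(\bar\mu,y)/\gamma$, we have $1+b_y\ge cHe^{-C_1I(\bar\mu,y)/\gamma}$. We choose $D$ so that $(D/8-C_1)/4\ge3+2C_1/\gamma$. Then
\[
\rms{\Delta_y}\le CH^{-2}(1+y/\bar\mu)^{-3y}.
\]
Now $(U_Q-D)_+\le\sum_yDy\one_{U_Q>Dy}$. Therefore
\[
|(U-D)_+|_a\le D\sum_yy\,(a\wedge A_y)\le12C_2D\sum_yy\,(a\wedge B_y)+(1\wedge a)\,D\sum_yy\Delta_y .
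\]
The sets $\{Q:|S_Q|\ge y\}$ are nested, so $\sum_yy(a\wedge B_y)=|\sum_yy\one_{|S|\ge y}|_a\le2|S|_a$. We take $W=D\sum_yy\Delta_y$.

It remains to check that $\sum_yy(1+y/\bar\mu)^{-3y}\le C\psi(\bar\mu)$. If $\bar\mu\le1$, each term is at most $\bar\mu^2y2^{-y}$. If $\bar\mu>1$, the terms with $y\le\sqrt{\bar\mu}$ sum to at most $2\sqrt{\bar\mu}$. The others are at most $ye^{-y/\sqrt{\bar\mu}}$, and so they sum to at most $C\sqrt{\bar\mu}$. \qed

\medskip
Let $\xi_k=\hat f_k-V_kf$. The next proposition shows that whenever the penalty fails to cover the noise at a level $k\ge j$, the excess is bounded by the risk at level $j$.

\begin{proposition}\label{noise}
There is $\lambda_0=\lambda_0(d)$ such that for every $j\ge0$ one can find a random variable $Y$ with $\rms Y\le C$ and, for all $t\in(0,1]$ and all $k\ge j$,
\[
\kf{\xi_k}\le\lambda_0T_k(t)+YR_j(t),\qquad T_j(t)\le YR_j(t).
\]
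\end{proposition}

\textbf{Proof of Proposition \ref{noise}.}
Write $R=R_j$, $A=\|V_jf\|_\infty$, $\chi_k(t)=1\wedge t/v_k$ and $\mu_Q=\nu\int_Qf\,d\omega$. The function $R$ is quasi-concave, and
\begin{equation}\label{facts}
\chi_k(t)\le\frac{R(t)}{R(v_k)},\quad \nu R(t)\ge\chi_j(t),\quad\kf f\le At+R(t),\quad\big|(\mu_Q)_{Q\in\Q_k}\big|_{t/v_k}\le C\nu\kf f .
\end{equation}
The last inequality follows by splitting $f$ as in (\ref{kyfan}). Since $1+\E|S_Q|\ge c\sqrt{\mu_Q}$ by Lemma \ref{tails}, we also have
\begin{equation}\label{topcell}
\nu R(v_j)\ge c\max_{Q\in\Q_j}\sqrt{\mu_Q}.
\end{equation}

\emph{Step 1: reduction to independent cells.}
For $Q\in\Q_k$, pick $x_Q\in Q$ and let $w_Q(x)=(1+2^k\delta(x,x_Q))^{-m-1}$. Then $\int w_Q\,d\omega\le Cv_k$ and $\sum_Qw_Q\le C$. Hence, for every vector $u$,
\begin{equation}\label{synthesis}
\Big\|v_k^{-1}\sum_Qu_Qw_Q\Big\|_{(t)}\le C|u|_{t/v_k}.
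\end{equation}
Define the Hilbert norm $\|g\|_Q^2=c\,v_k\int g^2w_Q^{-2}d\omega$. By (\ref{local}), we can choose $c$ so that $\|V_k(\cdot,y)\|_Q\le1$ for all $y\in Q$. If $g$ is a polynomial of degree at most $2^{k+1}$, then $g=V_{k+1}g$. The Cauchy--Schwarz inequality, (\ref{local}) and the bound $w_Q(z)\le w_Q(x)(1+2^k\delta(x,z))^{m+1}$ then give $|g|\le Cv_k^{-1}\|g\|_Qw_Q$. Put
\[
U_Q=\Big\|\int_QV_k(\cdot,y)\,\big(\Pi(dy)-\nu f(y)\omega(dy)\big)\Big\|_Q .
\]
The functions inside these norms sum to $\nu\xi_k$. So for any $D$,
\begin{equation}\label{split}
\nu\kf{\xi_k}\le C|U|_{t/v_k}\le C|(U-D)_+|_{t/v_k}+C|U\wedge D|_{t/v_k}.
\end{equation}
The variables $U_Q$, $Q\in\Q_k$, are independent and $U_Q\le N_Q+\mu_Q$. By Lemma \ref{tails}, they satisfy (\ref{tail}) with $\mu_Q^\circ=\mu_Q$.

\medskip
\emph{Step 2: a dichotomy.}
On each great circle, $V_jf$ is a trigonometric polynomial of degree less than $2^{j+1}$. By Bernstein's inequality, $|V_jf|\ge A/2$ on a cap $\Omega$ of measure $c_1v_j$, where $c_1=c_1(d)\le1$. Call $t\le v_j$ \emph{flat} if $R(t)\le c_1At/8$. By (\ref{facts}), for $t\le v_j$,
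\begin{equation}\label{dichotomy}
\kf f\le2At\quad\text{if $t$ is flat},\qquad\kf f\le CR(t)\quad\text{otherwise}.
\end{equation}
Suppose that some $t$ is flat. Then $v_j$ is flat, so $\int_\Omega|f-V_jf|\,d\omega\le c_1Av_j/8$. By Markov's inequality, $F=\Omega\cap\{f\ge A/4\}$ has measure at least $c_1v_j/2$. For $k\ge j$, the cap $\Omega$ meets at most $Cv_j/v_k$ cells of $\Q_k$. For $c$ small, those with $\omega(Q\cap F)<cv_k$ thus cover at most half of $F$. Consequently,
\begin{equation}\label{many}
\text{for every $k\ge j$, at least $cv_j/v_k$ cells of $\Q_k$ have $\mu_Q\ge c\nu Av_k$.}
\end{equation}

\medskip
\emph{Step 3: large values, when $v_k$ is flat.}
By (\ref{facts}) and (\ref{dichotomy}), $\mu_Q\le\bar\mu:=C\nu Av_k$ for all $Q\in\Q_k$. By (\ref{many}), Lemma \ref{domination} applies with some $\gamma=\gamma(d)$ and $H\ge cv_j/v_k$. We keep this $\gamma$, and the corresponding $D$, for the rest of the proof. We obtain
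\[
|(U-D)_+|_{t/v_k}\le C\nu T_k(t)+\chi_k(t)W_k,\qquad\rms{W_k}\le C(v_k/v_j)^2\sqrt{\bar\mu}.
\]
Next, (\ref{topcell}) and (\ref{many}) at level $j$ give $\nu R(v_k)\ge(v_k/v_j)\nu R(v_j)\ge c(v_k/v_j)\sqrt{\bar\mu}$. Let $Y_1=\sum_kW_k/(\nu R(v_k))$, where the sum is over these levels. Then $\rms{Y_1}\le C\sum_{k\ge j}v_k/v_j\le C$, and $\chi_k(t)W_k\le Y_1\nu R(t)$.

\medskip
\emph{Step 4: large values, when $v_k$ is not flat.}
For $i\in\mathbb Z$, let $\mathcal G_i$ be the set of these levels $k\ge j$ for which $2^i\le\nu R(v_k)<2^{i+1}$. Consider a nonempty $\mathcal G_i$, and let $\tau$ be the largest $v_k$ with $k\in\mathcal G_i$. The set $E_i=\{f>\|f\|_{(\tau)}/\tau\}$ has measure at most $\tau$. By (\ref{dichotomy}),
\[
\nu\int_{E_i}f\,d\omega\le C2^i,\qquad\nu f\le C2^i/\tau\quad\text{outside }E_i .
\]
For $k\in\mathcal G_i$ and $Q\in\Q_k$, define $U_Q^\circ$ and $\mu_Q^\circ$ like $U_Q$ and $\mu_Q$, but integrating over $Q\setminus E_i$. Then $\mu_Q^\circ\le C2^iv_k/\tau$ and $\sum_Q|U_Q-U_Q^\circ|\le\Pi(E_i)+C2^i$. We apply Lemma \ref{domination} to $U^\circ$, using only $H\ge1$. Since $2\chi_k\le2\nu T_k$, this gives
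\[
|(U-D)_+|_{t/v_k}\le C\nu T_k(t)+\chi_k(t)\big(W_k+(\Pi(E_i)-2)_++C2^i\big),\qquad\rms{W_k}\le C\psi(2^iv_k/\tau).
\]
As $\chi_k(t)\le2^{-i}\nu R(t)$, the second term is at most $Y_2\nu R(t)$, where
\[
Y_2=C+\sum_i2^{-i}\sum_{k\in\mathcal G_i}W_k+\sup_i2^{-i}(\Pi(E_i)-2)_+ .
\]
The ratios $v_k/\tau$ decrease geometrically, so the double sum has norm at most $C\sum_{i\in\mathbb Z}2^{-i}\psi(2^i)\le C$. For $i\le0$ we have $4^{-i}\E(\Pi(E_i)-2)_+^2\le C2^i$. For $i>0$, the variable $2^{-i}\Pi(E_i)$ has mean at most $C$ and variance at most $C2^{-i}$. Both bounds are summable, so $\rms{Y_2}\le C$.

\medskip
\emph{Step 5: small values.}
Let $O_k$ be the number of occupied cells of $\Q_k$, and let $\Lambda_k=\sum_{Q\in\Q_k}(\mu_Q\wedge1)$. Then $\Lambda_k/2\le\E O_k\le\Lambda_k$, and Chernoff's bound gives
\begin{equation}\label{occupancy}
\P(O_k<\Lambda_k/4)\le e^{-\Lambda_k/16}.
\end{equation}
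Since $U_Q\wedge D\le D\one_{N_Q\ge1}+D(\mu_Q\wedge1)$, we have $|U\wedge D|_{t/v_k}\le D\nu T_k(t)+DG_k(t)$, where
\[
G_k(t):=\min\big(t/v_k,\ \Lambda_k,\ C\nu\kf f\big).
\]
If $O_k\ge\Lambda_k/8$, then $G_k\le8\nu T_k$. We claim that in all cases $G_k\le C(1+\Lambda_k)\nu R$. For $t\ge v_j$, this holds because $\nu R(t)\ge1$. For $t<v_j$ not flat, it follows from (\ref{dichotomy}). For $t$ flat, (\ref{many}) gives $\Lambda_k\ge cv_j(v_k^{-1}\wedge\nu A)$, and so
\[
G_k(t)\le Ct\,(v_k^{-1}\wedge\nu A)\le C\Lambda_k\,t/v_j\le C\Lambda_k\nu R(t).
\]
Thus $G_k\le8\nu T_k+CY_3\nu R$, with $Y_3=\sup_k(1+\Lambda_k)\one_{O_k<\Lambda_k/8}$.

For $i\ge0$, consider the levels with $2^i\le\Lambda_k<2^{i+1}$, and let $l$ be the first of them. The partitions are nested, so $O_k$ is nondecreasing. If $O_k<\Lambda_k/8$ at one of these levels, then $O_l<\Lambda_l/4$. By (\ref{occupancy}), $\E Y_3^2\le4+C\sum_{i\ge0}4^ie^{-2^i/16}\le C$. Inserting Steps 3, 4 and 5 in (\ref{split}) proves the first inequality.

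\medskip
\emph{Step 6: the penalty at level $j$.}
With $a=t/v_j$,
\[
\nu T_j(t)\le|(|S|-D)_+|_a+(D+1)(a\wedge O_j)+\chi_j(t).
\]
By Lemma \ref{tails}, we may apply Lemma \ref{domination} with $U=|S|$, $\bar\mu=\max_{Q\in\Q_j}\mu_Q$, and an independent copy of $S$ in place of $S$. Integrating out the copy bounds the first term by
\[
C\nu\sigma_j(t)+\E(W\mid S)\,R(t)/R(v_j).
\]
Here $\rms{\E(W\mid S)}\le C\sqrt{\bar\mu}\le C\nu R(v_j)$ by (\ref{topcell}). For the second term,
\[
a\wedge O_j\le\Big(1+\frac{O_j}{1+\Lambda_j}\Big)\big(a\wedge(1+\Lambda_j)\big).
\]
The first factor has a bounded second moment. The second is at most $2\chi_j(t)$ if $\Lambda_j\le1$. If $\Lambda_j>1$, it is at most $C\E(a\wedge O_j)$ by (\ref{occupancy}). In both cases it is at most $C\nu\sigma_j(t)$. This proves the second inequality. \qed

\medskip
\textbf{Proof of Theorem \ref{thoracle}.}
Here the constants may depend on $\lambda$. Fix $j$ and take $Y$ from Proposition \ref{noise}. For $k>j$ we have $V_kf-V_jf=V_k(f-V_jf)$, and so
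\[
\kf{\hat f_k-\hat f_j}\le\kf{\xi_k}+\kf{\xi_j}+\kappa R_j(t)\le\lambda T_k(t)+C(1+Y)R_j(t).
\]
If $j\le J$, it follows that $\crit_j\le C(1+Y)R_j$. As $R_j$ is quasi-concave, $\rho_j$ obeys the same bound. Theorem \ref{thmerge} then gives
\begin{equation}\label{close}
\kf{\tilde f-\hat f_j}\le C(1+Y)R_j(t).
\end{equation}
Suppose that $j>J$. At the levels $k\ge J$ we have $Z_Q=2N_Q$ with $N_Q\in\{0,1\}$. Thus $\nu T_k(t)=2(N\wedge t/v_k)+\chi_k(t)$ is nondecreasing in $k$, and $\kf{\hat f_k}\le CT_k(t)$ by (\ref{local}) and (\ref{synthesis}). Moreover $\rho_J=\lambda T_J$. Hence
\[
\kf{\tilde f-\hat f_j}\le19\rho_J(t)+\kf{\hat f_J}+\kf{\hat f_j}\le CT_j(t),
\]
and (\ref{close}) holds again. Finally, $\kf{\hat f_j-f}\le\kf{\xi_j}+R_j(t)\le C(1+Y)R_j(t)$. \qed

\bigskip
To prove Theorem \ref{thmain}, we bound the risk of a kernel estimator from below by some $R_j$. We write $K\circ K$ for the kernel of the squared operator.

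\begin{proposition}\label{comparison}
Let $K$ be a kernel with $\|K\|_1\le\Gamma$, and let $j\ge0$. Assume that:
\begin{enumerate}
\item[(a)] $K$ or $K\circ K$ is within $15/16$, in $\|\cdot\|_1$, of a zonal polynomial $P$ of degree at most $2^j$;
\item[(b)] for one choice of sign, $\int_BK(\pm x,y)\omega(dx)\ge1/4$ whenever $B$ contains the cap with center $y$ and radius $\Gamma2^{-j}$.
\end{enumerate}
Then, for all $t$,
\[
R_j(t)\le C(d,\Gamma)\big(\E\kf{\hat f_K-f}+n^{-1/2}\kf f\big).
\]
\end{proposition}

\textbf{Proof of Proposition \ref{comparison}.}
Here the constants may depend on $\Gamma$.

\emph{Bias.} Let $K'$ be the kernel in (a) and let $E=K'-P$. Let $e$ be the distance in $\kf\cdot$ from $f$ to the polynomials of degree at most $2^j$. For any such polynomial $g$,
\[
f-(Pf+Eg)=(f-K'f)+E(f-g).
\]
Zonal operators preserve each space of spherical harmonics, so $Pf+Eg$ also has degree at most $2^j$. Hence $e\le(1+\Gamma)\kf{f-Kf}+\frac{15}{16}e$. By Jensen's inequality,
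\[
\kf{f-V_jf}\le(1+\kappa)e\le C\kf{f-Kf}\le C\,\E\kf{\hat f_K-f}.
\]

\emph{Variance.} Put $a=t/v_j$. Let $\phi(l)$ be the expectation of $|(S_Q)_{Q\in\Q_j}|_a$ when exactly $l$ observations are used. The function $\phi$ is nondecreasing and subadditive, and $\phi(1)=1\wedge a$. Given the observations, $|S_Q|$ has mean at least $\one_{N_Q\ge1}$. Jensen's inequality thus gives
\[
\nu\sigma_j(t)\le2\E\phi(N)+\phi(1)\le4\phi(n).
\]
Let $\Xi=\sum_{i\le n}\varepsilon_iK(\cdot,X_i)$. By symmetrization \cite[Lemma 6.3]{LT},
\[
\E\kf\Xi\le2n\,\E\kf{\hat f_K-Kf}+\sqrt n\kf{Kf}\le4n\,\E\kf{\hat f_K-f}+\Gamma\sqrt n\kf f .
\]
It remains to prove that $\phi(n)\le C\,\E\kf\Xi$. The map $x\mapsto-x$ preserves $\kf\cdot$, so we may take the sign in (b) to be positive.

Let $Q^+$ be the $\Gamma2^{-j}$-neighbourhood of $Q\in\Q_j$. It has measure at most $Cv_j$ and meets at most $C$ other such sets. We can therefore split $\Q_j$ into at most $C$ classes, within each of which the sets $Q^+$ are disjoint. Fix one class $\mathcal C$ and put $c_{iQ}=\int_{Q^+}K(x,X_i)\omega(dx)$. Splitting $\Xi$ as in (\ref{kyfan}) gives
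\[
\Big|\Big(\sum_{i\le n}\varepsilon_ic_{iQ}\Big)_{Q\in\mathcal C}\Big|_a\le C\kf\Xi .
\]
Attach a new independent uniform sign to each cell of $\Q_j$. Multiply $\varepsilon_i$ by the sign of the cell containing $X_i$, and multiply the coordinate $Q$ by the sign of $Q$. This does not change the law of the left-hand side. Averaging the vector over the new signs removes every term with $X_i\notin Q$. By Jensen's inequality,
\[
\E\Big|\Big(\sum_{i:X_i\in Q}\varepsilon_ic_{iQ}\Big)_{Q\in\mathcal C}\Big|_a\le C\,\E\kf\Xi .
\]
The remaining coefficients are at least $1/4$ by (b). By the contraction principle \cite[Theorem 4.4]{LT}, replacing them by $1$ multiplies the left-hand side by at most $4$. We conclude by summing over the classes. \qed

\medskip
\textbf{Proof of Theorem \ref{thmain}.}
We show that every nonnegative kernel $K$ satisfies (a) and (b) for some $j$, with $\Gamma=\Gamma(d)$. Let $\mathcal M_\theta g(x)$ be the mean of $g$ over $\{y:\delta(x,y)=\theta\}$. Integration along geodesics gives $\|g-\mathcal M_\theta g\|_1\le\theta\|\nabla g\|_1$. Writing $V_j$ as a signed mixture of the $\mathcal M_\theta$ and using (\ref{local}), we get
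\begin{equation}\label{jackson}
\|g-V_jg\|_1\le C2^{-j}\|\nabla g\|_1 .
\end{equation}
We have $K=\E\mathcal M_\Theta$ for a random angle $\Theta\in(0,\pi)$ that has a density. Let $h\in(0,\pi/2)$ be a median of $\Theta\wedge(\pi-\Theta)$. Then $\P(h\le\Theta\le\pi-h)=1/2$, and one of the events $\{\Theta\le h\}$, $\{\Theta\ge\pi-h\}$ has probability at least $1/4$.

Let $\theta_1,\theta_2\in[h,\pi-h]$ and $b=\sin\theta_1\sin\theta_2$. By the spherical law of cosines, $\mathcal M_{\theta_1}\mathcal M_{\theta_2}$ is the mixture of the $\mathcal M_\theta$ with
\[
\cos\theta=\cos\theta_1\cos\theta_2+bz,
\]
where $z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Since $d\ge3$, $z$ has a positive continuous density on $(-1,1)$. Fix a smooth $\varphi\ge0$ that lies below this density, has compact support in $(-1,1)$, and has integral $1/2$. Under $\omega$, the distance to a fixed point has density $c_d\sin^{d-2}\theta$. So the part of the mixture that corresponds to $\varphi$ is the smooth zonal function
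\[
g(\theta)=\frac{\varphi(z)}{c_d\,b\sin^{d-3}\theta},\qquad\text{and}\qquad\|\nabla g\|_1\le\int\Big(|\varphi'(z)|\frac{\sin\theta}b+(d-3)\frac{\varphi(z)}{\sin\theta}\Big)dz .
\]
The sine of the angle between two lines is a metric, so $\sin\theta\le\sin\theta_1+\sin\theta_2$. The spherical law of sines gives $\sin\theta\ge\sqrt{1-z^2}\sin\theta_2$. Hence $\|\nabla g\|_1\le C/\sin h\le C/h$.

We now integrate over two independent copies of $\Theta$, on the event that both lie in $[h,\pi-h]$. This gives a zonal function $G$ with
\[
0\le G\le K\circ K,\qquad\|G\|_1=1/8,\qquad\|\nabla G\|_1\le C/h .
\]
Take $C_0=C_0(d)\ge\pi$ large, and $j\ge1$ with $C_0/h\le2^j<2C_0/h$. By (\ref{jackson}), $P=V_{j-1}G$ satisfies $\|K\circ K-P\|_1\le7/8+1/16$. This is (a). Condition (b) holds with $\Gamma=2C_0$ by the choice of $h$.

Theorem \ref{thoracle} and Proposition \ref{comparison} now provide $Y$ with $\rms Y\le C$ and
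\[
\kf{\tilde f-f}\le Y\big(\E\kf{\hat f_K-f}+n^{-1/2}\kf f\big)\qquad\text{for all }t.
\]
We integrate with respect to $\pi$ and take the supremum over $\pi$. This yields
\[
\N(\tilde f-f)\le Y\big(\E\N(\hat f_K-f)+n^{-1/2}\N(f)\big).
\]
Taking second moments, and then the infimum over $K$, proves (\ref{main}). \qed

\medskip
\textbf{Proof of Remark \ref{signed}.}
In the variable $u=(1-x^Ty)/h^2$, the measure $\omega$ becomes $c_dh^m(u(2-h^2u))^{(d-3)/2}du$ on $(0,2/h^2)$. By dominated convergence, the normalizing constant of $K_h$ is of exact order $h^{-m}$ for $h\le h_0$. Hence $\|K_h\|_1$ is bounded, and $|K_h|$ has mass at most $1/2$ outside a cap of radius $C(d,k)h$. Approximate $k$ in $\L_1(u^{(d-3)/2}du)$ by a smooth function with compact support. This gives a zonal $G$ with $\|K_h-G\|_1\le1/2$ and $\|\nabla G\|_1\le C(d,k)/h$. By (\ref{jackson}), (a) and (b) hold with $2^j$ of order $1/h$ and $\Gamma=\Gamma(d,k)$. We conclude as above. \qed

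\medskip
\textbf{Proof of Theorem \ref{thneg}.}
(i) Let $\epsilon=n^{-1/4}$ and $r=e^{-n}$, and let $\Omega$ be the cap with center $x_0$ and radius $r$. Take $f=1-\epsilon+\epsilon\varphi$, where $\varphi$ is the density proportional to $(1-\delta(\cdot,x_0)/r)_+$. For $\L_1$, the kernel $K=1$ shows that the right-hand side of (\ref{main}) tends to $0$. For $\L_\infty$, use the uniform kernel on caps of radius $\tau r$. Its bias is at most $C\tau\epsilon r^{-m}$. Its expected stochastic error is at most $Cn^{-1/2}(\tau r)^{-m}$, because caps form a Vapnik--Chervonenkis class. As $\tau>0$ is arbitrary, the right-hand side is $o(\epsilon r^{-m})$.

If (i) were true, then with probability tending to one we would have
\[
\|\hat f_{\hat K}-f\|_1\le1/10,\qquad\int_\Omega\hat f_{\hat K}\,d\omega\ge\epsilon/2 .
\]
Also with probability tending to one, at most $2n\epsilon$ observations lie in $\Omega$, and all the others are at distance at least $\sqrt r$ from $\pm x_0$. Seen from one of the latter, $\Omega$ occupies a fraction at most $C\sqrt r$ of the directions. So these observations contribute at most $C\sqrt r$ to the integral, whatever $\hat K$ is. It follows that $\hat K(\cdot,y)$ gives mass at least $1/5$ to the cap with center $y$ and radius $2r$. Then $\hat f_{\hat K}$ gives mass at least $1/5$ to the union of these caps around the observations. But $f$ gives this union mass at most $\epsilon+Cnr^m$, which contradicts the $\L_1$ bound.

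(ii) On the circle, let $f_l(\theta)=1+\frac12\cos(l\theta)$ for $l\ge1$. Let $F_b$ be the Fej\'er kernel with coefficients $(1-|i|/b)_+$. For $f_l$, the nonnegative kernel $F_b(l\theta)$ has mean integrated squared error at most $b^{-2}+b/n$. So the right-hand side of (\ref{main}) is $O(n^{-1/3})$, uniformly in $l$. On the other hand, the $f_l$ are at mutual $\L_2$ distance $1/2$, and each has Kullback--Leibler divergence at most $1/8$ from the uniform density. Apply Fano's inequality to $\lceil e^{n+2}\rceil$ of them. For any estimator, there is an $l$ for which the error is at least $1/4$ with probability at least $1/2$. \qed

\medskip
\textbf{Proof of Theorem \ref{thrates}.}
Here the constants may depend on $s,r,p,L$. By H\"older's inequality,
\begin{equation}\label{besovbias}
\kf{f-V_jf}\le L\,t^{1-1/r}2^{-js}=L\,t^{1-1/q}(v_j/t)^{s/m}.
\end{equation}
The function $V_{k+1}f-V_kf$ is reproduced by $V_{k+2}$. By (\ref{local}) and H\"older's inequality, its supremum norm is at most $Cv_k^{-1/r}2^{-ks}=Cv_k^{-1/q}$. Hence $\|V_jf\|_\infty\le Cv_j^{-1/q}$. Taking $v_j$ of order $t$, we get $\kf f\le Ct^{1-1/q}$.

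Now let $v_j\le t$, $a=t/v_j$ and $\bar\mu=nv_jt^{-1/q}$. By (\ref{facts}), the $i$-th largest $\mu_Q$, $Q\in\Q_j$, satisfies $\mu_{(i)}\le C\bar\mu(a/i)^{1/q}$. Fix an integer $b>2q$. We have $\E(|S_Q|-b)_+^b\le C\mu_Q^{b/2}$. This follows from Lemma \ref{tails} if $\mu_Q\ge1$, and from $|S_Q|\le N_Q$ otherwise. We use the $\ell_1$ norm on the cells of rank $i\le a$, and H\"older's inequality on the others:
\[
\nu\sigma_j(t)\le Ca+\sum_{i\le a}\sqrt{\mu_{(i)}}+Ca^{1-1/b}\Big(\sum_{i>a}\mu_{(i)}^{b/2}\Big)^{1/b}\le Ca\,(1+\sqrt{\bar\mu}).
\]
Put $M=nt^{1-1/q}$. If $M\ge1$, take the largest $v_j\le tM^{2\alpha-1}$. Then $\bar\mu$ is of order $M^{2\alpha}$, and with (\ref{besovbias}) we get $R_j(t)\le Ct^{1-1/q}M^{-\alpha}$. If $M<1$, we use $R_0(t)\le Ct^{1-1/q}$.

The layer cake formula gives $\|g\|_p\le\int_0^1t^{1/p-2}\kf g\,dt$. We apply Minkowski's inequality and Theorem \ref{thoracle}, with the level just chosen for each $t$. Changing variables from $t$ to $M$, we find
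\[
\big(\E\|\tilde f-f\|_p^2\big)^{1/2}\le Cn^{-\zeta}\int_0^nM^{\zeta-1}(1\wedge M^{-\alpha})\,dM .
\]
This gives the upper bounds.

The class contains a H\"older ball of smoothness $s$, on which the minimax $\L_1$ risk is at least $cn^{-\alpha}$ \cite[Theorem 11]{Baldi}. For the other lower bound, let $\varphi_j$ be the density proportional to $V_j^2(\cdot,x_0)$. It is a polynomial of degree less than $2^{j+2}$, bounded by $C/v_j$. By Bernstein's inequality, it exceeds $c/v_j$ on a cap of measure $cv_j$. Take the largest $j$ with $nv_j^{1-1/q}\ge C'$, where $C'$ is a large constant. Then $f_1=1-1/n+\varphi_j/n$ belongs to $\mathbf B(s,r,L)$, and so does $f_0=1$. For large $n$,
\[
\|f_1-f_0\|_p\ge cv_j^{1/p-1}/n\ge cn^{-\zeta}.
\]
The laws of the two samples have overlap at least $(1-1/n)^n\ge1/4$. Le Cam's two-point argument gives the lower bound $cn^{-\zeta}$. \qed

\section{Appendix}

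The first lemma gives matching upper and lower tails for Poisson sums.

\begin{lemma}\label{tails}
Let $\Pi$ be a Poisson process whose intensity measure $\Lambda$ has total mass $\mu$. Let $\varphi$ take values in the unit ball of a Hilbert space. Then $U=\|\int\varphi\,d(\Pi-\Lambda)\|$ satisfies $\P(U>y)\le2e^{-I(\mu,y)/8}$ for all $y>0$. This applies in particular to $U=|S|$, where $S$ is signed Poisson with parameter $\mu$. Moreover, with absolute constants,
\[
1+\E|S|\ge c\sqrt\mu,\qquad\P(|S|\ge y)\ge ce^{-C_1I(\mu,y)}\quad\text{for all integers }y\ge1 .
\]
\end{lemma}

\textbf{Proof of Lemma \ref{tails}.}
We have $\E U\le\sqrt\mu$, and adding one point changes $U$ by at most $1$. For any integrable Poisson functional with the latter property, \cite[Proposition 3.1]{Wu} gives $\P(U-\E U>y)\le e^{-I(\mu,y)/2}$. If $y\ge2\sqrt\mu$, we conclude with $I(\mu,y/2)\ge I(\mu,y)/4$. If $y<2\sqrt\mu$, then $I(\mu,y)<4$ and the bound exceeds $1$.

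By the central limit theorem and a compactness argument, there is $c>0$ such that $\P(S\ge\sqrt\mu)\ge c$ for all $\mu\ge1/2$. This gives the bound on $\E|S|$. If $y\le\mu$, write $S$ as a sum of $l=\lceil y^2/\mu\rceil$ independent signed Poisson variables with parameter $\mu/l\ge1/2$. Since $l\sqrt{\mu/l}\ge y$, we get $\P(S\ge y)\ge c^l$, while $I(\mu,y)\ge y^2/(2\mu)$. If $y>\mu$, split $S$ into $y$ such variables and require each to consist of one positive sign. This gives $\P(S\ge y)\ge(\mu/(2ey))^y\ge e^{-C_1I(\mu,y)}$. \qed

\medskip
The last lemma turns an estimator into a density, for all symmetric losses at once.

\begin{lemma}\label{bonafide}
Let $g$ be integrable, and let $b$ be the real number such that $\int(g-b)_+d\omega=1$. For every density $f$ and every $t$, $\kf{(g-b)_+-f}\le2\kf{g-f}$.
\end{lemma}

\textbf{Proof of Lemma \ref{bonafide}.}
Put $e=g-f$. If $b\le0$, the new error is at most $|e|+|b|$ pointwise. Also $\int(g-b)\,d\omega\le1$, so $t|b|\le t\|e\|_1\le\kf e$.

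If $b>0$, let $\Omega=\{g>b\}$. Set $w=b$ on $\Omega$ and $w=f\wedge b$ elsewhere. The new error is at most $|e|+w$ pointwise, and
\[
b\,\omega(\Omega)\le\int w\,d\omega\le b\,\omega(\Omega)+1-\int_\Omega f\,d\omega=\int_\Omega e\,d\omega\le\|e\|_{(\omega(\Omega))} .
\]
Hence $\kf w\le bt\wedge\|w\|_1\le(1\wedge t/\omega(\Omega))\|e\|_{(\omega(\Omega))}\le\kf e$. \qed

\end{document}
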